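# Gradient Descent for PCA at Every Step-Size and Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what Riemannian gradient descent for the top-$k$ eigenspace of a real symmetric matrix computes when its constant step-size $\eta$ makes the solution unstable, and whether the instability can be useful. For every $k$ and every $\eta>0$, we prove that the randomly initialized iterates converge almost surely to an explicit cycle of period at most two. The cycle pairs the $i$-th largest eigenvalue with the $i$-th smallest, and its midpoint is an exact solution. In effect, the $i$-th direction clips its own step-size at $2/(\lambda_i-\lambda_{n+1-i})$. This makes instability useful for $k\ge2$. With relative gap $\Delta$, no stable step-size has an asymptotic contraction factor below $1-2\Delta$, whereas the sharp limit over all constant step-sizes is $1-2\Delta^{2/3}$. For $k=1$, we also prove a global gap-independent rate $O(\frac1\epsilon\log n)$ that is uniform over all large step-sizes.

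## 1 Introduction

Convergence guarantees for gradient descent usually require a step-size below twice the inverse curvature, since the minimizer repels the iterates beyond that threshold. We consider the regime beyond the threshold for PCA,

$$\min_{X\in\mathbb R^{n\times k},\;X^\top X=I}\ f(X)=-\tfrac12\operatorname{tr}(X^\top AX),\tag{1}$$

where $A$ is real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The threshold is $2/L$, where $L=\lambda_1-\lambda_n$.

For $k=1$, Xu and Li [12] proved that Riemannian gradient descent converges at the rate $O(\frac1{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$ with $\eta=\Theta(1/L)$, $\eta\le1/L$. They also observed that aggressive step-sizes can do better in practice. Lu, Diakonikolas and Wang [10] recently showed, again for $k=1$, that with $\eta>2/L$ the iterate ends up swinging in a plane of two extremal eigenvectors. Both analyses use the fact that a step multiplies each eigen-coordinate by a scalar. This fails for $k>1$, where the step involves non-commuting matrices.

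Our *first goal* is to determine where a $k$-dimensional iterate goes under an arbitrary step-size. Our *second goal* is to decide whether crossing the threshold ever pays. The main tool is an exact identity: a gradient step acts as an orthogonal projection on a shifted block-diagonal part of $A$. Our contributions are the following.

- We determine the limit for every symmetric matrix, block size and step-size. The sum of two consecutive iterates almost surely solves Problem (1) in the limit (Theorem 1).
- We give the asymptotic rates. For $k\ge2$, an unstable step-size can beat every stable one by a factor of order $\Delta^{-1/3}$ in the convergence of the iterates, and $1-2\Delta^{2/3}$ is the best possible contraction factor (Theorems 5 and 7).
- For $k=1$, we prove global finite-time rates with no upper bound on the step-size (Theorem 6).

## 2 Related Work

Fixed-step gradient methods for eigenvalues go back to Hestenes and Karush [7]. For blocks, Alimisis and Vandereycken [3] proved finite-time rates for descent along geodesics with stable step-sizes. For $k=1$, the limit $\eta\to\infty$ is the iteration whose two-cycles were described by Akaike [2].

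The closest work is [10]. For $k=1$, it contains the two-cycle, the recovery of eigenvectors from sums and differences of iterates, a mean–variance potential, almost sure convergence, and a local linear rate. The case $k=1$ of Theorem 1 is therefore due to them. They give evidence that a global rate for their outputs may be out of reach, and they obtain one for a modified, lifted iteration. Theorem 6 keeps the iteration unchanged and uses a Rayleigh–Ritz output for the leading eigenvalue. It does not bound the time to reach the two-cycle.

Outside PCA, unstable step-sizes are studied under the name edge of stability [5]. Two-cycles near the threshold appear in [4], and a speed-up from large steps in logistic regression appears in [11].

Table 1: Results on constant step-sizes for Problem (1).

| | $k$ | Step-size | Guarantee |
|---|---|---|---|
| Xu and Li [12] | $1$ | $\le1/L$ | global finite-time rate |
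| Alimisis and Vandereycken [3] | any | stable | finite-time rate (geodesic steps) |
| Lu et al. [10] | $1$ | $>2/L$ | almost sure limit, local rate |
| Theorems 1, 5, 7 | any | any | almost sure limit, asymptotic rates |
| Theorem 6 | $1$ | any | global finite-time rate |

## 3 Notions and Notations

Assume $L>0$, and let $\Delta=(\lambda_k-\lambda_{k+1})/L$ and $c=1/\eta$. We take $2k\le n$. This loses nothing in Theorem 1, because the orthogonal complements of the iterates follow the same iteration for $-A$. An *eigenbasis* is an orthonormal basis with $Av_i=\lambda_iv_i$, and $V_k=[v_1\cdots v_k]$.

With $G_t=(I-X_tX_t^\top)AX_t$, Riemannian gradient descent is

$$X_{t+1}=(X_t+\eta G_t)(I+\eta^2G_t^\top G_t)^{-1/2}.$$

Any other orthonormalization gives the same subspaces. Equivalently,

$$X_{t+1}N_t=AX_t-X_tS_t,\qquad S_t=X_t^\top AX_t-cI,\quad N_t=(c^2I+G_t^\top G_t)^{1/2}.\tag{2}$$

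Probabilities refer to a uniformly distributed $X_0$. Define

$$q=\#\{i\le k:\ \eta(\lambda_i-\lambda_{n+1-i})>2\},\qquad \eta_i=\min\Big\{\eta,\frac2{\lambda_i-\lambda_{n+1-i}}\Big\}\quad(i\le k),$$

with $2/0=\infty$.

We identify $\operatorname{span}X$ with the reflection $J=2XX^\top-I$, and write $J_{t+1}=F(J_t)$. The map $F$ is real analytic on the Grassmann manifold, which is compact and connected. The *pinching* $\mathcal E_J(Z)=\frac12(Z+JZJ)$ is the Frobenius-orthogonal projection onto the matrices commuting with $J$. Set

$$D=\mathcal E_J(A)-cJ,\qquad B=A-\mathcal E_J(A),\qquad H=A-D=cJ+B.$$

Since $BJ=-JB$, the matrix $H^2=c^2I+B^2\succeq c^2I$ commutes with $J$. Let $U=H(H^2)^{-1/2}$, a symmetric orthogonal matrix. We call $J$ *critical* if $[A,D]=AD-DA=0$.

## 4 Global Analysis

**Theorem 1** *For every $\eta>0$ and every $X_0$, both $\operatorname{span}X_{2t}$ and $\operatorname{span}X_{2t+1}$ converge. Almost surely there is an eigenbasis in which the two limits are spanned by*

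$$\cos\theta_i\,v_i\pm\sin\theta_i\,v_{n+1-i}\quad(i\le q),\qquad v_i\quad(q<i\le k),\tag{3}$$

*with all signs $+$ at even times and all signs $-$ at odd times. Here $\theta_i\in(0,\frac\pi4)$ and $\cos2\theta_i=\eta_i/\eta$. Moreover, $\operatorname{span}(X_t+X_{t+1})\to\operatorname{span}V_k$.*

**Proof** We use three lemmas, which are proved afterwards. A prime denotes a quantity after one step.

**Lemma 2** *We have $X'=UX$ and*

$$J'=2cH^{-1}-J,\qquad D'=\mathcal E_{J'}(D),\qquad \|D-D'\|_F=c\,\|H^{-1}[A,D]H^{-1}\|_F.$$

*Step 1: convergence.* Let $\Psi(J)=\|D\|_F^2$ and $\delta_t=\|D_t-D_{t+1}\|_F$. By Lemma 2 and Pythagoras' theorem,

$$\Psi(J_t)-\Psi(J_{t+1})=\delta_t^2.\tag{4}$$

For skew-symmetric $\Omega$,

$$\Psi(e^{s\Omega}Je^{-s\Omega})=\|\mathcal E_J(e^{-s\Omega}Ae^{s\Omega})-cJ\|_F^2,$$

whose derivative at $s=0$ is $2\langle[A,D],\Omega\rangle$. As $H$ is bounded, Lemma 2 gives $\|\nabla\Psi(J_t)\|\le C\delta_t$ for a constant $C$.

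We now argue as in [1]. Let $e_t=\Psi(J_t)-\lim_s\Psi(J_s)$. Łojasiewicz's inequality for an analytic function on a compact analytic manifold gives $\vartheta\in(0,1)$ and $C'$ such that $e_t^\vartheta\le C'\|\nabla\Psi(J_t)\|$ for all large $t$. If $e_t>0$, concavity and (4) yield

$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}\delta_t^2\ge\frac{1-\vartheta}{CC'}\,\delta_t.$$

If $e_t=0$, then $\delta_t=0$. Hence $\sum_t\delta_t<\infty$. Since

$$\|J_{t+2}-J_t\|_F=2c\,\|H_{t+1}^{-1}-H_t^{-1}\|_F\le2\delta_t/c,$$

both subsequences converge. Their limits are critical because $\delta_t\to0$.

*Step 2: the possible limits.*

**Lemma 3** *Let $J$ be critical. Then $F^2(J)=J$, and $\mathbb R^n$ is an orthogonal sum of the following subspaces, each invariant under $A$ and $J$:*

- *$p$ planes, each with an orthonormal basis $(x_i,y_i)$ in which $J=\operatorname{diag}(1,-1)$ and $A=\begin{pmatrix}m_i+c&\sigma_i\\ \sigma_i&m_i-c\end{pmatrix}$, $\sigma_i>0$. The eigenvalues of $A$ there are $a_i=m_i+r_i$ and $b_i=m_i-r_i$, where $r_i=\sqrt{c^2+\sigma_i^2}$.*
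- *$k-p$ inner lines, on which $J=1$. We denote their eigenvalues by $\alpha$.*
- *$n-k-p$ outer lines, on which $J=-1$. We denote their eigenvalues by $\beta$.*

*The eigenvalues of the derivative of $F^2$ at $J$ are the squares of the following multipliers:*

| Source | Multiplier |
|---|---|
| (i) an inner and an outer line | $(\alpha-\beta)/c-1$ |
| (ii) plane $i$ and a line | $(\alpha-m_i)/r_i$ or $(m_i-\beta)/r_i$ |
| (iii) plane $i$ alone | $2c^2/r_i^2-1$ |
| (iv) planes $i<j$ | $\big(c^2\pm\sqrt{(r_ir_j-c^2)^2+c^2(a_i-a_j)(b_i-b_j)}\big)/(r_ir_j)$ |

Suppose that all multipliers have modulus at most $1$. Since $r_ir_j>c^2$, (iv) forces $(a_i-a_j)(b_i-b_j)\le0$, so the intervals $[b_i,a_i]$ are nested. By (ii), each interval contains every $\alpha$ and every $\beta$. By (i), $0\le\alpha-\beta\le2c$.

After ordering the planes, we thus have $a_i=\lambda_i$ and $b_i=\lambda_{n+1-i}$. The inner eigenvalues are $\lambda_{p+1},\dots,\lambda_k$, and the outer ones are $\lambda_{k+1},\dots,\lambda_{n-p}$. From $r_i>c$ we get $p\le q$. If $p<k$, then (i) gives $\lambda_{p+1}-\lambda_{n-p}\le2c$. Hence $p=q$.

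On plane $i$ we have $H=A-m_iI$, so $Uv_i=v_i$ and $Uv_{n+1-i}=-v_{n+1-i}$. Choose the signs of these eigenvectors so that $x_i=\cos\theta_i\,v_i+\sin\theta_i\,v_{n+1-i}$ with $\theta_i\in[0,\frac\pi2]$. Then $x_i^\top Hx_i=c$ gives $\cos2\theta_i=c/r_i=\eta_i/\eta$. On inner lines $U=1$. So $J$ and $F(J)$ are the two subspaces in (3).

*Step 3: the other limits have probability zero.*

**Lemma 4** *Let $J_*$ be critical, and let $\tau>0$ be less than the spectral radius of the derivative of $F^2$ at $J_*$. There is an open neighborhood $\mathcal N$ of $J_*$ for which the following event has probability zero: $J_{2t}\in\mathcal N$ for all large $t$, and $\|J_{2t}-J_*\|_F=O(\tau^t)$.*

Apply the lemma with $\tau=1$ at each critical point that has a multiplier of modulus above $1$. Countably many of the resulting neighborhoods cover all such points. So almost surely $J_{2t}$ converges to none of them, which proves (3).

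Finally, $X_t+X_{t+1}$ has Gram matrix $2(I+cN_t^{-1})\succeq2I$, so its span is a smooth function of $J_t$. At both limits this span is $\operatorname{span}V_k$. $\square$

**Proof of Lemma 2** We have $HX=cX+G$ and $H^2X=XN^2$, so $X'=UX$. Since $H^2$ commutes with $J$, it follows that $J'=UJU=HJH^{-1}$. The relation $HJ+JH=2cI$ then gives $J'=2cH^{-1}-J$.

Consequently $HJ'+J'H=2cI$, that is, $\mathcal E_{J'}(H)=cJ'$. Therefore

$$D'=\mathcal E_{J'}(D+H)-cJ'=\mathcal E_{J'}(D).$$

As $[J,D]=0$ and $[D,H]=[D,A]$,

$$D-D'=\tfrac12J'[J',D]=cJ'[H^{-1},D]=cJ'H^{-1}[D,A]H^{-1}.\qquad\square$$

**Proof of Lemma 3** Lemma 2 gives $D'=D$, hence $H'=H$ and $F^2(J)=J$. The matrix $D$ commutes with $J$ and $A$, and so with $B$. Within each eigenspace of $D$, the matrix $B$ maps the two eigenspaces of $J$ into each other. Its singular value decomposition gives the planes (positive singular values) and the lines (the kernel).

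Let $X$ collect the $x_i$ and then the inner lines, and let $Y$ collect the $y_i$ and then the outer lines. Then $S=X^\top DX$ is diagonal with entries $m_i$ and $\alpha-c$, and $R=Y^\top DY$ is diagonal with entries $m_i$ and $\beta+c$. The only nonzero entries of $\Sigma=Y^\top AX$ are $\Sigma_{ii}=\sigma_i$, $i\le p$. Both $N=(c^2I+\Sigma^\top\Sigma)^{1/2}$ and $\tilde N=(c^2I+\Sigma\Sigma^\top)^{1/2}$ are diagonal with entries $r_i$ and $c$.

Fix $U$ at its value at $J$. It commutes with $A$, so $\tilde F(\cdot)=UF(\cdot)U$ satisfies $\tilde F(J)=J$ and $\tilde F^2=F^2$. We linearize $\tilde F$ in the chart $E\mapsto\operatorname{span}(X+YE)$, in which $X+YE$ is orthonormal to first order. Using $AY=X\Sigma^\top+Y(R-cI)$, the right side of (2) becomes

$$HX+Y(RE-ES-cE)-XE^\top\Sigma+O(\|E\|^2).$$

Since $UHX=XN$ and $Y^\top U=\tilde N^{-1}(\Sigma X^\top-cY^\top)$, the derivative of $\tilde F$ is

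$$E\mapsto\tilde N^{-1}\big(c^2E-c(RE-ES)-\Sigma E^\top\Sigma\big)N^{-1}.$$

An entry $E_{ji}$ with $i=j$ or $\max\{i,j\}>p$ is multiplied by a scalar, which gives (i)–(iii). For $i<j\le p$, the pair $(E_{ij},E_{ji})$ is multiplied by

$$\frac1{r_ir_j}\begin{pmatrix}c^2-c(m_i-m_j)&-\sigma_i\sigma_j\\-\sigma_i\sigma_j&c^2+c(m_i-m_j)\end{pmatrix}.$$

Its eigenvalues are (iv), because $\sigma_i^2\sigma_j^2=(r_ir_j-c^2)^2-c^2(r_i-r_j)^2$ and $(m_i-m_j)^2-(r_i-r_j)^2=(a_i-a_j)(b_i-b_j)$. $\square$

**Proof of Lemma 4** The strategy is that of saddle avoidance [9]. As $F$ need not be invertible, we use the standard cone argument directly.

First, preimages of null sets under $F$ are null. Indeed, a bottom-$k$ eigenspace is critical with $p=0$, and all its multipliers are at most $-1$. So the Jacobian determinant of $F$ is not identically zero, and by analyticity it vanishes only on a null set. Elsewhere $F$ is a local diffeomorphism.

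It therefore suffices to show that the Borel set $\mathcal Z$ is null, where $\mathcal Z$ consists of the points whose whole $F^2$-orbit stays in $\mathcal N$ and obeys the $O(\tau^t)$ bound.

Work in a chart centered at $J_*$, and let $\Lambda$ be the derivative of $F^2$. Split the space into $\Lambda$-invariant parts $E_1\oplus E_2$, where $E_1$ belongs to the eigenvalues of largest modulus. Choose $\tau<\tau_2<\tau_1$ and norms such that $\|\Lambda\xi\|\ge\tau_1\|\xi\|$ on $E_1$ and $\|\Lambda\xi\|\le\tau_2\|\xi\|$ on $E_2$. Use the maximum of the two norms on the sum. Let $\mathcal N$ be a ball on which $F^2-\Lambda$ is $\frac{\tau_1-\tau_2}2$-Lipschitz.

If the difference $\xi$ of two points of $\mathcal N$ has $\|\xi_1\|\ge\|\xi_2\|$, then the difference $\xi'$ of their images satisfies

$$\|\xi_1'\|\ge\tfrac{\tau_1+\tau_2}2\|\xi_1\|\ge\|\xi_2'\|.$$

For two points of $\mathcal Z$, iterating this contradicts the $O(\tau^t)$ bound unless $\xi=0$. So $\mathcal Z$ meets each translate of $E_1$ at most once, and it is null by Fubini's theorem. $\square$

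**Remark 1** Expanding $\Psi$ shows that $f(X_t)-\frac\eta4\|G_t\|_F^2$ is non-increasing for every $\eta$. For $k=1$, this is a mean–variance potential as in [10].

**Remark 2** As $\eta$ grows, the directions begin to oscillate in order, at the thresholds $2/(\lambda_i-\lambda_{n+1-i})$. No longer period and no chaos ever occur. Once $q=k$, the differences $X_t-X_{t+1}$ also recover a bottom-$k$ eigenspace.

## 5 Gap-Dependent Analysis

Let $W_t$ minimize $f$ over the orthonormal $k$-frames in $\operatorname{span}[X_t,X_{t+1}]$. This Rayleigh–Ritz output is an eigenproblem of order at most $2k$. It uses only products with $A$ that the iteration already computes, and it is never fed back. Write $\Theta$ for the principal angles.

**Theorem 5** *Let $\Delta>0$ and $\eta>0$. Define*

$$\rho(\eta)=\max\big\{|1-\eta_i(\lambda_i-\lambda_j)|:\ i\le k<j\le n-q\big\},$$

*where pairs with $i\le q$ and $\lambda_j=\lambda_{n+1-i}$ are omitted, and $\max\emptyset=0$. Almost surely,*

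$$\limsup_{t\to\infty}\|\sin\Theta(W_t,V_k)\|_F^{1/t}\le\rho(\eta).$$

*Moreover, $\rho(\eta)<1$ unless $\eta$ is one of the at most $k$ thresholds in Remark 2.*

**Proof** Every pair in the maximum has $0<\eta_i(\lambda_i-\lambda_j)\le2$. Equality requires $i>q$ and $\eta(\lambda_{q+1}-\lambda_{n-q})=2$. This proves $\rho\le1$ and the last claim. Now assume (3).

Fix $\beta\in\mathcal B=\{\lambda_j:k<j\le n-q\}$, and let $s=\#\{i\le q:\lambda_{n+1-i}=\beta\}$. Let $Z_t$ be the projection of $X_t$ onto the eigenspace of $\beta$. By (2),

$$Z_{t+1}=Z_tM_t,\qquad M_t=(\beta I-S_t)N_t^{-1}.$$

In the bases (3), $N=\operatorname{diag}(1/\eta_i)$ and $S=\operatorname{diag}(\lambda_i-1/\eta_i)$. So the singular values of $M_t$ tend to the numbers $|1-\eta_i(\lambda_i-\beta)|$. The $s$ omitted ones equal $1$, and the others are at most $\rho$.

The product of the $s+1$ largest singular values is submultiplicative. Also, by (3), exactly $s$ singular values of $Z_t$ have positive limits. Hence the remaining singular values of $Z_t$, if any, tend to zero and are at most $(\rho+o(1))^t$.

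Let $\mathcal U_t$ be spanned by the $s$ leading left singular vectors of $Z_t$ for each $\beta\in\mathcal B$, together with the eigenspaces of all eigenvalues outside $\mathcal B$. For large $t$, this space is $A$-invariant, has dimension $k+q$, and contains $\operatorname{span}V_k$. Let $\Pi_t$ be its orthogonal projector, and put $K_t=[X_t,X_{t+1}]$.

The previous bound controls $(I-\Pi_t)X_t$. By invariance and (2), it also controls $(I-\Pi_t)X_{t+1}$. Thus $\varepsilon_t=\|(I-\Pi_t)K_t\|_F$ tends to zero and is at most $(\rho+o(1))^t$.

By (3), $K_tK_t^\top$ tends to a matrix of rank $k+q$. So for large $t$, $\Pi_tK_t$ maps onto $\mathcal U_t$ with a uniformly bounded right inverse. There are therefore bounded $\Gamma_t$ with $\Pi_tK_t\Gamma_t=V_k$, whence $K_t\Gamma_t=V_k+O(\varepsilon_t)$.

For any orthonormal $k$-frame $W$, the identity $\operatorname{tr}(W^\top AW)=\sum_i\lambda_i\|W^\top v_i\|^2$ gives

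$$\Delta L\|\sin\Theta(W,V_k)\|_F^2\le2\big(f(W)-f(V_k)\big)\le L\|\sin\Theta(W,V_k)\|_F^2.$$

Apply the upper bound to $\operatorname{span}K_t\Gamma_t$ and the lower bound to $W_t$. The optimality of $W_t$ yields $\|\sin\Theta(W_t,V_k)\|_F=O(\varepsilon_t)$. $\square$

**Remark 3** For stable $\eta$, all $\eta_i$ equal $\eta$ and $\rho$ is the familiar contraction factor. Beyond the threshold, an outlying eigenvalue $\lambda_1$ limits only $\eta_1$. The other directions keep their larger steps.

## 6 Gap-Independent Analysis

For $k=1$, Lemma 2 also gives finite-time bounds. Let $\mu_{t,w}$ be the largest Rayleigh quotient on $\operatorname{span}\{x_t,\dots,x_{t+w}\}$, and let $\omega=|v_1^\top x_0|\,|v_n^\top x_0|$. For a unit vector $v$ we have $\Pr(|v^\top x_0|\le s)\le s\sqrt n$. Hence $\omega\ge\delta^2/(4n)$ with probability at least $1-\delta$.

**Theorem 6** *Let $k=1$ and $\omega>0$.*

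*(a) For every $\eta>0$,*

$$\sum_{t=0}^\infty(\lambda_1-\mu_{t,1})\le\Big(L+\frac2\eta\Big)\log\frac1\omega.$$

*In particular, with probability at least $1-\delta$, every $\eta\ge1/L$ gives $\min_{t<T}(\lambda_1-\mu_{t,1})\le\epsilon L$ for $T\ge\frac3\epsilon\log\frac{4n}{\delta^2}$.*

*(b) For $\eta\ge1/L$, $\epsilon>0$ and $\gamma=\max\{\Delta,\epsilon\}$,*

$$\frac{\lambda_1-\mu_{T,w}}L\le\epsilon+\omega^{-2}\Big(e^{-\gamma T}+4e^{-4w/\sqrt{1+\eta L}}\Big).$$

**Proof** (a) Let $\ell_t=x_t^\top Ax_t$ and $\phi_t=(v_1^\top x_t)^2(\lambda_1-\ell_t+2c)$. By (2), $v_1^\top x_t$ never vanishes, and $\phi_{t+1}=Q(\lambda_1)\phi_t$, where

$$Q(z)=\frac{(z-\ell_t+c)^2\,(z-\ell_{t+1}+2c)}{N_t^2\,(z-\ell_t+2c)}.$$

Write $\mu=\mu_{t,1}$ and $\sigma=\|G_t\|$. We claim that

$$\phi_{t+1}\ge\phi_t\exp\frac{2(\lambda_1-\mu)}{L+2c}.\tag{5}$$

If $\sigma=0$, then $x_t$ is a leading eigenvector and (5) is trivial. Otherwise let $y=G_t/\sigma$ and $e=\mu-\ell_t>0$. The $2\times2$ eigenproblem on $\operatorname{span}\{x_t,y\}$ gives $\mu-y^\top Ay=\sigma^2/e$. By Lemma 2, $\ell_{t+1}-c=x_{t+1}^\top D_tx_{t+1}$. Since $x_{t+1}=(cx_t+\sigma y)/N_t$ and $x_t^\top D_ty=0$,

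$$N_t^2(\mu-\ell_{t+1}+2c)=c^2(e+2c)+\sigma^4/e.$$

With $h=e(e+2c)$, the Cauchy–Schwarz inequality now gives

$$Q(\mu)=\frac{(c^2+h)(c^2+\sigma^4/h)}{(c^2+\sigma^2)^2}\ge1.$$

For $z\in[\mu,\lambda_1]$ we have $z\ge\max\{\ell_t,\ell_{t+1}\}$, and so

$$(\log Q)'(z)\ge\frac1{z-\ell_t+c}+\frac1{z-\ell_{t+1}+2c}\ge\frac2{L+2c}.$$

This proves (5). Finally, $\phi_t\le L+2c$, while $\lambda_1-\ell_0\ge L(v_n^\top x_0)^2$ gives $\phi_0\ge\omega^2(L+2c)$. Multiplying (5) over $t$ proves (a). It also shows that $(v_1^\top x_t)^2\ge\omega^2$ for all $t$.

(b) Let $d_i=\lambda_1-\lambda_i$, and let $C_w$ be the Chebyshev polynomial of degree $w$. Put

$$\pi(d)=\frac{C_w(1+2(c-d)/L)}{C_w(1+2c/L)}.$$

Then $\pi(0)=1$ and $0\le\pi\le1$ on $[0,c]$. The denominator equals $\cosh\big(2w\operatorname{artanh}\frac1{\sqrt{1+\eta L}}\big)$, so $|\pi|\le2e^{-2w/\sqrt{1+\eta L}}$ on $[c,L]$.

By (2), the vector $u=\pi(\lambda_1I-A)x_T$ lies in $\operatorname{span}\{x_T,\dots,x_{T+w}\}$. Therefore

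$$\lambda_1-\mu_{T,w}\le\sum_id_i\frac{(v_i^\top u)^2}{\|u\|^2},\qquad \|u\|^2\ge(v_1^\top x_T)^2\ge\omega^2.$$

The terms with $d_i<\gamma L$ contribute at most $\epsilon L$. Those with $d_i>c$ contribute at most $4L\omega^{-2}e^{-4w/\sqrt{1+\eta L}}$. For $\gamma L\le d_i\le c$, we use $c\le\lambda_1-\ell_t+c\le2L$ to get

$$\frac{(v_i^\top x_T)^2}{(v_1^\top x_T)^2}=\frac{(v_i^\top x_0)^2}{(v_1^\top x_0)^2}\prod_{t<T}\Big(1-\frac{d_i}{\lambda_1-\ell_t+c}\Big)^2\le\frac{(v_i^\top x_0)^2}{\omega^2}\,e^{-\gamma T}.$$

These terms contribute at most $L\omega^{-2}e^{-\gamma T}$. $\square$

**Remark 4** By (b), the iteration count $T=O(\frac1{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$ of [12] survives beyond the threshold. The cost is a final window of $O(\sqrt{\eta L}\log\frac n\epsilon)$ iterates, whose length does not depend on any gap. Part (a) needs only two iterates at a time, however large $\eta$ is.

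## 7 Stable Versus Unstable

To compare step-sizes on equal terms, we measure how fast the iterates themselves approach their limit. The sums $X_t+X_{t+1}$ approach the solution at least as fast. Let $\bar\rho(\eta)$ be the largest modulus of the multipliers in Lemma 3 at the cycle (3).

**Theorem 7** *Let $n>2k$, and let the eigenvalues be distinct. For every $\eta>0$, almost surely,*

$$\limsup_{t\to\infty}\big\|J_{2t}-\lim_sJ_{2s}\big\|_F^{1/(2t)}=\bar\rho(\eta).$$

*(a) If $\eta\le2/L$ or $k=1$, then $\bar\rho(\eta)\ge1-2\Delta$.*

*(b) For all $\eta$ and $k$, $\bar\rho(\eta)\ge1-2\Delta^{2/3}$.*

*(c) Equality holds in (b) at $\eta=2\Delta^{-1/3}/L$ whenever $k\ge2$ and*

$$\lambda_2-\lambda_{n-1}\le\tfrac12\Delta^{1/3}L,\qquad \min\{\lambda_1-\lambda_2,\ \lambda_{n-1}-\lambda_n\}\ge\Delta^{2/3}L.$$

**Proof** There are finitely many subspaces of the form (3). At each, the derivative of $F^2$ has spectral radius $\bar\rho^2$. Linearization bounds the upper limit by $\bar\rho$. Lemma 4, applied with every rational $\tau\in(0,\bar\rho^2)$, shows that a smaller value has probability zero.

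Since $n>2k$, the eigenvalue $\lambda_{k+1}$ is outer. Multiplier (i) or (ii) therefore gives $1-\bar\rho\le\eta_kL\Delta$. In both cases of (a) we have $\eta_k\le2/L$, which proves (a), and also (b) for $\eta L\le2$. If $\eta L>2$, then (iii) with $r_1=L/2$ gives a second bound, so that

$$1-\bar\rho\le\min\Big\{\eta L\Delta,\ \frac8{(\eta L)^2}\Big\}\le2\Delta^{2/3}.$$

In (c), every inner $\alpha$ and outer $\beta$ satisfy $2\Delta^{2/3}\le\eta(\alpha-\beta)\le1$, and $q=1$. So the multipliers (i) have modulus at most $1-2\Delta^{2/3}$. The second hypothesis gives the same bound for (ii). Multiplier (iii) has exactly this modulus, and (iv) does not occur. $\square$

**Remark 5** Consider a covariance matrix with one dominant component. Let $k\ge2$, $n>2k$, $\lambda_1=\kappa\ge8$ and $\lambda_n=0$. Let the other eigenvalues be distinct points of $[1,2]$ with $\lambda_k-\lambda_{k+1}=1/\kappa$. Then $\Delta=\kappa^{-2}$, and Theorems 5 and 7 give Table 2.

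Table 2: Asymptotic contraction factors in Remark 5.

| Step-size | Output | Contraction factor |
|---|---|---|
| any $\eta\le2/\kappa$ (stable) | $X_t$ | $\ge1-2\Delta$ |
| $\eta=2\kappa^{-1/3}$ | $X_t+X_{t+1}$ | $\le1-2\Delta^{2/3}$ |
| $\eta=1$ | $W_t$ | $\le1-\Delta^{1/2}$ |

## 8 Conclusions

Riemannian gradient descent solves PCA for every block size and every constant step-size, provided that the answer is read from two consecutive iterates. For blocks, the best constant step-size can exceed the stability threshold by an arbitrarily large factor.

Our rates for $k>1$ are asymptotic: we do not bound the time that a random block needs to approach its cycle. Theorem 6 provides finite-time guarantees only for $k=1$, and its extension to blocks remains open.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.

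[2] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11, 1959.

[3] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. *J. Optim. Theory Appl.*, 203, 2024.

[4] L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. *ICML*, 2023.

[5] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

[6] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.

[7] M. R. Hestenes and W. Karush. A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix. *J. Res. Nat. Bur. Standards*, 47, 1951.

[8] R. Bhatia. *Matrix Analysis*. Springer, 1997. (Pinchings and singular value inequalities.)

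[9] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

[10] Q. Lu, J. Diakonikolas, and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.

[11] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

[12] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. *NeurIPS*, 2021.
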